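# Exact Implementations of UPGMA and WPGMA in Nearly Optimal Time on the Word RAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known $O(n^2)$ implementations of UPGMA and WPGMA charge one step for an arithmetic operation on numbers of any length. When run with exact fractions on a word RAM they may take $\Omega(n^3/\log n)$ time: WPGMA already on small integers, and UPGMA on short fractions. We remove the unit-cost assumption. For WPGMA on $O(\log n)$-bit integers we give a deterministic exact implementation with optimal $O(n^2)$ running time. For $w$-bit rational inputs ($w>\log n$) we treat every reduction formula which is a weighted mean with efficiently computable $w$-bit rational weights, including UPGMA and WPGMA. We give an implementation which is always exact and whose expected time, $\tilde O(n^2w)$, is nearly linear in the size of the input. A deterministic version is slower by a factor of $2^{O(\sqrt{\log n})}$.

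**Key Words:** Hierarchical clustering, UPGMA, WPGMA, exact computation, bit complexity, data structures

## 1 Introduction

UPGMA and WPGMA turn a dissimilarity matrix over $n$ elements into a hierarchy of clusters. Both follow the scheme of Table 1. We consider all *linear convex* reduction formulae, namely those of the form

$$D(C_k,C_i\cup C_j)\leftarrow \alpha\, D(C_k,C_i)+(1-\alpha)\,D(C_k,C_j),\qquad 0\le\alpha\le1. \tag{1.1}$$

UPGMA takes $\alpha=|C_i|/(|C_i|+|C_j|)$, and WPGMA takes $\alpha=1/2$. In general, $\alpha$ may depend on the three clusters and on which of the two entries is larger, so single and complete linkage are included too.

> **Input:** A dissimilarity matrix $D$ over $n$ singleton clusters.
>
> While more than one cluster remains:
>
> 1. **Selection:** Find distinct clusters $C_i,C_j$ minimizing $D(C_i,C_j)$.
> 2. **Joining:** Replace them by $C_i\cup C_j$, and record this in the hierarchy.
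> 3. **Reduction:** Compute $D(C_k,C_i\cup C_j)$ for every other cluster $C_k$.

Table 1: The closest-pair scheme

Gronau and Moran [8] call an implementation *faithful* if its output is always that of some execution of this scheme. They prove that locally closest pairs may replace globally closest ones when the formula is convex and disjoint joins commute. This yields faithful $O(n^2)$ implementations of UPGMA and WPGMA. Their method is a form of the nearest-neighbor chain algorithm (see [12, 11]). Eppstein [6] obtains $O(n^2)$ time for arbitrary reduction formulae, and Chan [3] reduces the space of the underlying closest-pair structure to $O(n)$.

All these bounds count operations on real numbers. This is harmless for UPGMA on integers, where one can store sums rather than means. WPGMA, however, may lengthen the entries by one bit in every iteration. UPGMA has a similar problem when the input consists of fractions with different denominators, such as Jaccard distances. Rounding sacrifices faithfulness, whereas long arithmetic may lose a factor of nearly $n$ (Observation 2.1). We know of no earlier faithful implementation for these cases whose worst-case running time is $O(n^{3-\varepsilon})$ for some $\varepsilon>0$.

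This note shows that the loss can be avoided. A *$w$-bit rational* is a fraction $p/q$ with $|p|,q<2^w$, where we assume $w>\log n$. Our machine is a RAM with words of $\Theta(\log(nw))$ bits, and $\tilde O$ hides polylogarithmic factors. We obtain the following faithful implementations.

- WPGMA on integers, in deterministic time linear in the number of input words. This is $O(n^2)$ for $O(\log n)$-bit entries (Theorem 2.3).
- Any linear convex formula with efficiently computable $w$-bit weights, on $w$-bit rationals, in $\tilde O(n^2w)$ expected time or $\tilde O(n^2w)\cdot2^{O(\sqrt{\log n})}$ deterministic time (Theorem 3.3). Long arithmetic gives $\tilde O(n^3w)$.

Since the input has to be read, the first bound is optimal and the randomized bound is optimal up to polylogarithmic factors.

The closest earlier work is that of Karczmarz, Nadara and Sokołowski [10]. They remove a similar slowdown from Dijkstra's algorithm, using a randomized structure for comparing long *sums* of short fractions. We take from them the plan of Section 3: a hierarchy of precisions, best rational approximations, and sorted groups of small radius for numbers which are nearly tied. Our entries, however, are also *rescaled* whenever their row or their column takes part in a join. The main new tool is a structure which supports affine updates rather than just additions, and which has a deterministic version (Lemma 3.2).

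Section 2 explains why explicit fractions are slow and treats WPGMA on integers. Section 3 treats rational inputs and general linear convex formulae.

## 2 An $O(n^2)$ Exact Implementation of WPGMA

The direct way to make an implementation exact is to write out each entry as a fraction.

**Observation 2.1.** *Writing out the entries may take $\Omega(n^3/\log n)$ time, both for WPGMA on $O(\log n)$-bit integers and for UPGMA on $O(\log n)$-bit rationals.*

*Proof.* Take elements $y_0,\dots,y_m,x_1,\dots,x_m$, and set
$$D(y_s,y_t)=\max\{s,t\},\quad D(x_k,x_l)=4m,\quad D(y_0,x_k)=2m+k,\quad D(y_t,x_k)=2m\ \ (t\ge1).$$
For $t\le m$, iteration $t$ creates $Y_t=\{y_0,\dots,y_t\}$. Under WPGMA we have $D(Y_t,x_k)=2m+k2^{-t}$, so the denominators have $\Omega(m^3)$ bits in total. For UPGMA, add $1/p_t$ to $D(y_t,x_k)$ for $t\ge1$, where $p_t$ is the $t$-th prime. The denominator of $D(Y_t,x_k)$ is then divisible by $p_1\cdots p_t$. □

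In the WPGMA instance, join number $m+1$ is decided by differences of $2^{-m}$, so the low-order bits cannot be discarded. We keep these bits, but let different entries share them.

We use two known results about a list in which one may insert an unmarked element next to a given element, and may mark elements. On a word RAM, these updates and either of the following queries can be supported deterministically in $O(1)$ amortized time:

- deciding which of two elements comes first [4];
- finding the nearest marked element preceding a given one [9].

The way we combine them is familiar from right-to-left suffix tree construction [14].

**Lemma 2.2.** *Dyadic rationals in $[0,1)$ can be represented by pointers so that, starting from $0$, each of the following operations takes $O(1)$ amortized time:*

- *push a bit $b$ onto $x$, producing $(b+x)/2$;*
- *pop $x$, producing the bit $\lfloor 2x\rfloor$ and the rest $2x-\lfloor2x\rfloor$;*
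- *compare two numbers.*

*Proof.* Keep the set $S$ of numbers produced so far in a sorted list without repetitions. Initially $S=\{0,\frac12\}$. Each element stores its first bit and a pointer to its rest, which is also in $S$. Call $x$ *$b$-marked* if $(b+x)/2\in S$, in which case $x$ stores a pointer to that element. We use one marking structure for each value of $b$. Note that $0$ carries both marks.

A pop follows a pointer, and a comparison is an order query. Pushing $b$ onto a $b$-marked $x$ also follows a pointer. Otherwise, let $x'$ be the nearest $b$-marked element preceding $x$. No element of $S$ lies strictly between $(b+x')/2$ and $(b+x)/2$, since its rest would be a $b$-marked element strictly between $x'$ and $x$. So we insert $(b+x)/2$ right after $(b+x')/2$, and mark $x$. □

**Theorem 2.3.** *WPGMA on integers of $c$ words each has a faithful deterministic implementation which runs in $O(cn^2)$ time.*

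*Proof.* Run the implementation of [8] or of [6]. Apart from the $n-1$ reductions, it performs $O(n^2)$ comparisons of entries and $O(n^2)$ other steps. Represent an entry by its integer part and a pointer to its fractional part. A comparison then takes $O(c)$ amortized time.

Let $t(C)$ be the height of the tree of joins which formed $C$. By induction, $D(C,C')$ has at most $t(C)+t(C')$ fractional bits. Suppose that $C_i,C_j$ are joined, where $t(C_j)\le t(C_i)$. For another cluster $C_k$, let $m=t(C_j)+t(C_k)$. Popping $m$ bits from each of the two relevant entries gives
$$D(C_k,C_i)=2^{-m}(P+x),\qquad D(C_k,C_j)=2^{-m}P',$$
with explicit integers $P,P'$ and a pointer to $x\in[0,1)$. The new entry is $2^{-(m+1)}(P+P'+x)$. We obtain it by pushing the $m+1$ lowest bits of $P+P'$ onto $x$ and keeping the remaining bits as the integer part. This takes $O(c+m)$ amortized time. As $\sum_k t(C_k)\le n$, the whole reduction takes $O(n(c+t(C_j)))$ amortized time.

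Finally, consider the sum of $t(C)+1$ over the current clusters. It starts at $n$, stays positive, and drops by exactly $t(C_j)$ in the above join. Hence the values $t(C_j)$ sum to less than $n$ over the execution. □

## 3 Exact Implementations for Rational Inputs

The previous section relied on the fact that halving leaves the low-order bits intact. This fails for general weights, and for sums of general fractions. Instead we compare entries approximately, and record the near-ties we meet so that they help to resolve later ones. We need two lemmas.

The first is combinatorial. Suppose that *links* (pairs of distinct vertices) arrive one at a time, on a growing set of at most $N$ vertices, where $N\ge2$. A *cover of radius $R$* maintains a family of *groups* of vertices, each with a fixed *center*. A vertex is *admitted* to a group together with a walk of at most $R$ existing links from it to the center, and it never leaves. After each link, the cover must report a group containing both endpoints.

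Construction (a) below adapts the clustering used for streaming spanners [2, 5]. Construction (b) is an online variant of the cluster merging in [1].

**Lemma 3.1 (Covering Lemma).** *There are covers of radius $R\ge\max\{4,\log N\}$, taking $R^{O(1)}$ time per vertex, link and admission, with the following properties.*

*(a) A randomized cover with $R=O(\log N)$. Each vertex is admitted to at most $N$ groups. If the links are independent of the coins, it is admitted to at most $R$ groups in expectation.*

*(b) A deterministic cover with $R=2^{O(\sqrt{\log N})}$. Each vertex is admitted to at most $R$ groups.*

*Proof.* (a) Let $k=\lceil\log N\rceil$. Every vertex is the center, and the first member, of one group. It tosses a fair coin for each *stage* $0,\dots,k-1$, and its coin for stage $k$ is tails. A vertex $x$ has *homes* $c_0(x)=x,c_1(x),\dots,c_{k+1}(x)$, of which all but the first are initially undefined. When $c_p(x)$ is defined, $x$ belongs to its group and stores a walk of at most $p$ links to it.

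Given a link, do the following for $p=0,\dots,k$ in turn, and for both orderings $(x,y)$ of the endpoints. If $c=c_p(x)$ is defined and $c_{p+1}(y)$ is not, admit $y$ to the group of $c$ unless it is already there. Its walk is the new link followed by the walk of $x$. If in addition the stage-$p$ coin of $c$ is heads, set $c_{p+1}(y)=c$. At the end, let $p$ be the largest stage at which some endpoint $x$ has a home. Then both endpoints are in the group of $c_p(x)$.

The evolution of the stage-$p$ homes depends only on the links and on coins of earlier stages. Condition on these. At a stage $p<k$, a vertex stops being admitted once it meets a center whose coin is heads, so it has at most two admissions in expectation. At stage $k$ it can only meet centers with $k$ heads, and their expected number is at most $1$. Thus $R=2k+2$ suffices.

(b) Let $k=\lceil\sqrt{\log N}\rceil$ and $d=2^k$. A *bag* of tier $0$ is a single vertex, which is its own center. A bag of tier $p+1$ is a growing set of bags of tier $p$, some of which form its *core*. Its vertices are those of its members. The *parent* of a bag is the first bag into which it is put. A bag may also be a *guest* of other bags of its tier, called its *hosts*. Each bag owns a group with the same center, consisting at all times of the vertices of the bag and of its guests.

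Given a link, climb simultaneously from its endpoints along parents, until the two bags coincide or one of them has no parent. In the first case, report the group of the common bag. In the second, call a parentless one $B$ and the other $B'$. Make $B$ a guest of $B'$ if it is not one already, and report the group of $B'$. If $B$ now has $d$ hosts, give it a parent:

- If some host lies in the core of a bag, put $B$ into that bag, outside the core.
- Otherwise, create a bag whose core consists of $B$ and its hosts, and whose center is that of $B$.

Cores are disjoint, so tier $p$ has at most $N/d^p$ bags, and every climb ends by tier $k$. A bag has at most $d$ hosts. It lies in at most two bags, once outside a core and once inside. Hence a vertex lies in at most $2^p$ bags of tier $p$, and in at most $2^{k+1}(d+1)$ groups altogether.

Suppose that the vertices of each tier-$p$ bag have walks of length at most $r_p$ to its center. The centers of a guest and its host are then connected by a walk of length at most $2r_p+1$. So we may take $r_0=0$ and $r_{p+1}=5r_p+2$, and walks in tier-$p$ groups have length at most $3r_p+1$. Thus $R=5^{k+1}$ suffices. To maintain the groups, each vertex of a bag is passed once, with its walk, to each host and each containing bag. This takes $R^{O(1)}$ time per vertex. □

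The second lemma concerns affine maps $g(x)=(px+q)/r$ with integers $p,q$ and $r\neq0$. The *norm* of such a representation is $\|g\|=|p|+|q|+|r|$. It satisfies $\|g\circ g'\|\le\|g\|\,\|g'\|$, and $\|g^{-1}\|=\|g\|$ when $p\ne0$.

We use two standard facts about $m$-bit numbers. First, they can be multiplied and divided in $\tilde O(m)$ time [7]. Consequently, a sequence of maps can be composed along a balanced tree in time nearly linear in their total length. Second, given a fraction $x$ and a bound $G$, the last continued-fraction convergent of $x$ with denominator at most $G$ can be found in $\tilde O(m)$ time [13]. By Legendre's theorem, a fraction with denominator at most $G$ and distance less than $1/(2G^2)$ from $x$ must be this convergent.

A *register* holds a rational number, initially $0$. An *update* applies a given map $g$ to one register. It comes with an integer *length* $\ell\ge w$ such that $\|g\|\le2^\ell$.

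**Lemma 3.2 (Register Lemma).** *Consider an online sequence of $Q$ comparisons between registers and fewer than $N$ updates of total length at most $L$. Assume that $N,L,w$ are given, that $2\le N\le2^w$, and that all register values lie in $[-2^w,2^w]$. Then all comparisons can be answered exactly in total time $(L+Qw)(R\log L)^{O(1)}$, where $R$ is as in either part of Lemma 3.1. With part (b) the algorithm is deterministic. With part (a) the bound holds in expectation, for every sequence which is independent of the random choices.*

*Proof.* Let $K=80R$, $s_i=wK^i$ and $H_i=2^{4s_i}$.

**Checkpoints.** Each update creates a new *state* of its register. The state is a *level-$i$ checkpoint* if the update increases $\lfloor\lambda/s_i\rfloor$, where $\lambda$ is the total length of the updates applied to that register. The common initial state is the *zero checkpoint*, and it belongs to all levels. We use the same letter for a checkpoint and for its value.

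Every state is a level-$0$ checkpoint, and the levels are nested. Level $i$ has at most $\min\{N,1+L/s_i\}$ checkpoints. The first level $I$ with $s_I>L$ has only the zero checkpoint.

A *level-$i$ form* is an expression $F=aX+bY+c$, where $X,Y$ are level-$i$ checkpoints and $a,b,c$ are integers with $|a|+|b|+|c|\le H_i$. We construct a procedure $\mathrm{Eval}_i$ which returns the value of such a form with *relative* error at most $1/H_i$. In particular, it gives the exact sign, and returns zero exactly when $F=0$. A comparison is a call $\mathrm{Eval}_0(X-Y)$. The procedure $\mathrm{Eval}_I$ just returns $c$.

Fix $i<I$, and write $H=H_i$ and $G=H^{4R}$, so that $H_{i+1}=G^{20}$ and $H\ge N^4$. Level $i$ uses floating-point numbers with relative rounding error at most $G^{-11}$. Their mantissas have $O(s_{i+1})$ bits. Their exponents have $O(\log(KL))$ bits, because every checkpoint has denominator at most $2^L$.

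**Lifting.** For a level-$i$ checkpoint $X$, let $X'$ be the last level-$(i+1)$ checkpoint of the same register at or before $X$. The updates between them have total length less than $s_{i+1}$. We compose them and store the result, a map of norm at most $2^{s_{i+1}}=G^5$ which takes $X'$ to $X$.

Consider an expression $(aX+bY+c)/e$ with integers satisfying $|a|+|b|+|c|\le G^{10}$ and $0<|e|\le G^{10}$. Substituting the stored maps and clearing denominators turns its numerator into a level-$(i+1)$ form. So one call to $\mathrm{Eval}_{i+1}$ evaluates the expression with relative error at most $G^{-10}$. We call this a *lift*.

**Preparation.** A new state $X$ is prepared at each level at which it is a checkpoint, from the highest level down. At level $i$ we compute $\hat X=\lfloor G^8X\rfloor/G^8$ exactly. One lift gives an integer $m$ with $|G^8X-m|<1$, and a second gives the sign of $G^8X-m$.

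Call $X$ *special* if some fraction $r_X$ with denominator at most $G$ satisfies $|\hat X-r_X|\le G^{-3}$. Such a fraction is unique, and we find it by continued fractions. The *residual* $\rho_X=X-r_X$ of a special checkpoint satisfies $|\rho_X|\le2G^{-3}$. We store an approximation of it, obtained by a third lift. The zero checkpoint is special, with residual $0$. For integers $u,v$ we have:

$$\text{if $X$ is not special, $|u|\le G$ and $|uX+v|\le G^{-4}$, then $u=v=0$.}\tag{3.1}$$

Indeed, $u\ne0$ would give $|\hat X+v/u|\le G^{-4}+G^{-8}\le G^{-3}$.

**Tables.** Level $i$ keeps two *tables*, each with its own cover from Lemma 3.1. The vertices of the first are the level-$i$ checkpoints. The vertices of the second are the residuals of the special ones. A link between vertices $U,V$ carries an invertible map $f$ of norm at most $H$, which is meant to satisfy $V\approx f(U)$. When traversed from $V$ to $U$, it carries $f^{-1}$.

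When $U$ is admitted to a group, we compose the maps along its walk into a map $g_U$ of norm at most $H^R$. The *key* of $U$ in that group is $g_U(U)$. In either table, a key is the image of a checkpoint under a map of norm at most $G^3$. Hence a lift can evaluate the difference of two keys.

Each group is kept in a balanced search tree, sorted exactly by keys. Each member stores an approximation of the gap between its key and the preceding one. Each tree node stores the floating-point sum of the gaps below it, computed from its children. An admission takes $O(\log N)$ lifts to find the position and the two adjacent gaps.

Suppose that a link between $U$ and $V$ is presented, and the cover reports a group containing both. Let $h=g_V^{-1}\circ g_U$. This is the composition along a walk of at most $2R$ links from $U$ to $V$, and $\|h\|\le H^{2R}$. Moreover,

$$V-h(U)=\frac{g_V(V)-g_U(U)}{\text{slope of }g_V}.\tag{3.2}$$

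Up to sign, the numerator is a sum of at most $N$ *nonnegative* gaps, which is read off $O(\log N)$ tree nodes. No cancellation occurs in this sum. So the table yields $V-h(U)$ with relative error at most $G^{-9}$, **without any further lift**.

**The procedure $\mathrm{Eval}_i$.** Given $F=aX+bY+c$, combine the two terms if $X$ and $Y$ are the same checkpoint. Then replace any checkpoint whose coefficient is zero by the zero checkpoint. Compute $\hat F=a\hat X+b\hat Y+c$, which is within $HG^{-8}$ of $F$. If $|\hat F|>G^{-6}$, return $\hat F$, whose relative error is at most $2H/G^2$. Otherwise $|F|\le2G^{-6}$, and there are two cases.

*Case 1: One of the checkpoints, say $X$, is not special.* Then $a\ne0$, and (3.1) implies $b\ne0$. Let $f(x)=-(ax+c)/b$, so that $F=b(Y-f(X))$. Present to the first table a link from $X$ to $Y$ carrying $f$. We claim that $h=f$, in which case (3.2) evaluates $F$.

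Every link of the first table arises in this way. In either direction, its map therefore has slope at most $H$ in absolute value, and predicts the next vertex with error at most $2G^{-6}$. Accumulating these errors along the walk gives $|Y-h(X)|\le2G^{-6}H^{2R}$. Thus
$$|h(X)-f(X)|\le4G^{-6}H^{2R}\le G^{-5}.$$
Write $h(x)-f(x)=(ux+v)/e$ with integers $u,v,e$, where $|u|,|e|\le H^{2R+1}\le G$. Then $|uX+v|\le G^{-4}$, and (3.1) proves the claim.

*Case 2: Both checkpoints are special.* The number $ar_X+br_Y+c$ has denominator at most $G^2$. Its absolute value is at most $2G^{-6}+2HG^{-3}<G^{-2}$, so it is zero. Hence
$$F=a\rho_X+b\rho_Y.$$
Let $\sigma=|a\rho_X|+|b\rho_Y|$, and return $0$ if $\sigma=0$. Otherwise let $\kappa=|F|/\sigma$. The stored residuals give an estimate of $F$ with error at most $G^{-9}\sigma$, and an estimate $\hat\kappa$ of $\kappa$ with error at most $G^{-9}$.

Compare $\hat\kappa$ with a threshold $\theta\in\{jG^{-7}:j=1,\dots,G\}$, which is fixed once for this level. The deterministic version takes any such threshold, and the randomized version draws it uniformly. If $\hat\kappa>\theta$, return the estimate of $F$, whose relative error is at most $2G^{-2}$.

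If $\hat\kappa\le\theta$, then $\kappa\le2G^{-6}$, so the two terms of $F$ are nonzero and have opposite signs. Let $f(x)=-ax/b$. Then $F=b(\rho_Y-f(\rho_X))$ and

$$\left|\ln\frac{\rho_Y}{f(\rho_X)}\right|\le\ln\frac{1+\kappa}{1-\kappa}\le5G^{-6}.\tag{3.3}$$

Present to the second table a link from $\rho_X$ to $\rho_Y$ carrying $f$. All maps in this table have no constant term, and all its links satisfy (3.3) in both directions. So the ratio of the slopes of $h$ and $f$ lies between $\exp(\pm5(2R+1)G^{-6})$, and differs from $1$ by less than $1/G$. This ratio has denominator at most $H^{2R+1}\le G$, so it equals $1$. Again $h=f$, and (3.2) evaluates $F$.

By downward induction on $i$, all answers are correct, whatever the random choices are.

**Running time.** Suppose first that each vertex has at most $R$ admissions in each table. A level $i<I$ has at most $2L/s_i$ checkpoints, and hence $O(RL/s_i)$ preparations and admissions. Each of these takes $s_i(R\log L)^{O(1)}$ time and makes $O(\log N)$ calls to $\mathrm{Eval}_{i+1}$. There are no other calls to $\mathrm{Eval}_{i+1}$.

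Apart from the admissions it causes, a call to $\mathrm{Eval}_j$ takes $s_j(R\log L)^{O(1)}$ time. Since $s_{i+1}=80Rs_i$, each of the $O(\log L)$ levels costs $L(R\log L)^{O(1)}$. The comparisons add $Qw(R\log L)^{O(1)}$. This proves the deterministic bound.

**Independence.** To apply Lemma 3.1(a), we must show that the links of a cover do not depend on its coins. Such a dependence could enter through the rounding errors in $\hat\kappa$, and the random thresholds serve to exclude it.

Fix an ordered pair of special checkpoints. At most one ratio $a/b$ with $|a|,|b|\le H$ gives $\kappa\le2G^{-6}$. Indeed, by (3.3) the quotient of two such ratios is within $11G^{-6}$ of $1$, and its denominator is at most $H^2$. As $\kappa$ depends only on the pair and the ratio, a level has at most $N^2$ possible values $\kappa\le2G^{-6}$. These values are determined by the updates alone.

Call $\theta$ *bad* if it lies within $G^{-9}$ of one of them. This has probability at most $N^2/G$. Summing over the levels, some threshold is bad with probability at most $1/N$. Even then each vertex has at most $N$ admissions, so this event contributes no more than the claimed bound to the expected time.

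Now fix thresholds none of which is bad. Then $\hat\kappa>\theta$ if and only if $\kappa>\theta$. All other branches of $\mathrm{Eval}_i$ depend on exact quantities. So the link produced by a form, if any, is determined by the form. The lifts made in preparations involve a single checkpoint and never produce links. The lifts made in admissions are determined by the decisions of the covers and by exact signs. By induction on $i$, the links at level $i$ therefore depend only on the sequence of operations and on the coins of levels below $i$. Lemma 3.1(a) applies, and the above time bound holds in expectation. □

We can now prove our main result.

**Theorem 3.3.** *Consider a linear convex reduction formula whose weights are $w$-bit rationals, each computable deterministically in $\tilde O(w)$ time given the clusters and the order of the two entries. On matrices of $w$-bit rationals, the closest-pair scheme has a faithful randomized implementation with expected running time $\tilde O(n^2w)$, and a faithful deterministic implementation with running time $\tilde O(n^2w)\cdot2^{O(\sqrt{\log n})}$. Both also output the exact distance of every joined pair.*

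*Proof.* By doubling $w$, we may assume that $N=n^2\le2^w$. Keep one register for each unordered pair of current clusters, along with its list of updates. We maintain the invariant that the updates in the register of $\{C,C'\}$ have total length
$$\lambda(C,C')=(2|C||C'|-1)(w+1).$$
An input entry is loaded by a constant map of length $w+1$, which agrees with the invariant. By convexity, all values stay in $[-2^w,2^w]$.

Suppose that $C_i,C_j$ are joined, named so that $|C_j|\le|C_i|$. For each other cluster $C_k$, compose all updates in the register of $\{C_k,C_j\}$. This gives $D(C_k,C_j)$ as an explicit fraction $y/z$ with $|y|+|z|\le2^{\lambda(C_k,C_j)}$. If the weight of $D(C_k,C_i)$ in (1.1) is $u/v$, apply to the register of $\{C_k,C_i\}$ the update
$$x\mapsto\frac{uz\,x+(v-u)\,y}{vz}.$$
This register now represents $\{C_k,C_i\cup C_j\}$. The update has norm at most $2v(|y|+|z|)$, so we may give it the length
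$$\lambda(C_k,C_j)+w+1=2|C_k||C_j|(w+1).$$
This preserves the invariant. The time needed to form the update is nearly linear in its length.

The updates of this join have total length at most $2n|C_j|(w+1)$. An element lies in the smaller of two joined clusters at most $\log n$ times. So the total length of all updates is $L=O(n^2w\log n)$, and their number is $(n-1)^2<N$.

For the selection step, keep the current pairs in a balanced search tree ordered by distance, with ties broken by cluster labels. Pairs are removed before their registers are updated, and the new pairs are then inserted. This takes $Q=O(n^2\log n)$ comparisons. All of them are answered exactly, so we carry out an execution of Table 1, and the sequence of operations depends only on the input. Lemma 3.2 now gives both time bounds.

Finally, the distance of a joined pair is obtained by composing the updates of its register, in $\tilde O(|C_i||C_j|w)$ time. The products $|C_i||C_j|$ sum to $\binom n2$ over all joins. □

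Theorem 3.3 follows the globally closest pair directly, so it does not need the swapping condition of [8]. It does not cover formulae which also involve $D(C_i,C_j)$, such as those of the Ward, centroid and median methods. We leave open whether its polylogarithmic factors can be removed, as they were in Section 2 for WPGMA on integers.

## References

[1] B. Awerbuch, A. V. Goldberg, M. Luby and S. A. Plotkin. Network decomposition and locality in distributed computation. In *Proc. FOCS*, 1989.

[2] S. Baswana. Streaming algorithm for graph spanners: single pass and constant processing time per edge. *Inform. Process. Lett.*, 106:110–114, 2008.

[3] T. M. Chan. Dynamic generalized closest pair: revisiting Eppstein's technique. In *Proc. SOSA*, 2020.

[4] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proc. STOC*, 365–372, 1987.

[5] M. Elkin. Streaming and fully dynamic centralized algorithms for constructing and maintaining sparse spanners. *ACM Trans. Algorithms*, 7(2), 2011.

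[6] D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. *ACM J. Exp. Algorithmics*, 5, 2000.

[7] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra.* Cambridge University Press, third edition, 2013.

[8] I. Gronau and S. Moran. Optimal implementations of UPGMA and other common clustering algorithms. *Inform. Process. Lett.*, 104:205–210, 2007.

[9] H. Imai and T. Asano. Dynamic orthogonal segment intersection search. *J. Algorithms*, 8:1–18, 1987.

[10] A. Karczmarz, W. Nadara and M. Sokołowski. Exact shortest paths with rational weights on the word RAM. In *Proc. SODA*, 2024.

[11] D. Müllner. Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.

[12] F. Murtagh. A survey of recent advances in hierarchical clustering algorithms. *Comput. J.*, 26:354–359, 1983.

[13] X. Wang and V. Y. Pan. Acceleration of Euclidean algorithm and rational number reconstruction. *SIAM J. Comput.*, 32:548–556, 2003.

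[14] P. Weiner. Linear pattern matching algorithms. In *Proc. 14th Symposium on Switching and Automata Theory*, 1–11, 1973.
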